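\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\Pair}{\mathrm{Pair}}
\newcommand{\Stage}{\mathrm{Stage}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated conditional gradient type methods for strongly convex problems with sparse matrices and sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number of arithmetic operations needed to minimize a smooth strongly convex function over the simplex, the $1$-ball or the cube in $\R^n$. We assume that the minimizer has at most $k$ nonzero coordinates, and that the gradient can be updated in $O(\tau)$ operations after one coordinate of the argument changes. The main example is a quadratic function with a sparse matrix. Let $\kappa=L/\mu$, where $L$ is the Lipschitz constant of the gradient in the $1$-norm and $\mu$ is the Euclidean strong convexity constant. To halve the error, pairwise conditional gradient methods on the simplex spend $\widetilde O(\tau\kappa k)$ operations, and the bounds for accelerated gradient and coordinate methods are at least of order $\tau n\sqrt\kappa$. We give a deterministic method which, given $L$, $\mu$ and $k$, reaches accuracy $\e$ in
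\[
\widetilde O\Big(\tau\big(n+\sqrt{n\kappa k}\,\big)\log\frac1\e\Big)
\]
operations. For $\kappa k\geqslant n$ and up to logarithms, this improves the first bound by the factor $\sqrt{\kappa k/n}$ and the second by the factor $\sqrt{n/k}$.

We also treat the case $\kappa k\leqslant n$. On the simplex and the $1$-ball, $\widetilde O(\tau\kappa k\log(1/\e))$ operations suffice after the first gradient has been computed and processed. Here acceleration is impossible. For large $\kappa$ and $\log_2\kappa\leqslant k\leqslant n/32$, any randomized algorithm for least squares with at most three nonzeros in each row and column must read $\Omega(\min\{n,\kappa k/\log^2\kappa\})$ rows or columns to reach accuracy $\mu/(8k\log_2\kappa)$.
\end{abstract}

\noindent\textbf{Keywords:} conditional gradient method, Shrinking Conditional Gradient, sparse matrices, acceleration, lower bounds.

\section*{Introduction}

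The conditional gradient (Frank--Wolfe) method \cite{fw} has very cheap iterations on sparse problems. Consider
\[
\tfrac12\|Ax-b\|_2^2\to\min_{x\in X},
\]
where every row and column of $A$ has at most $s$ nonzeros. If $X$ is the simplex, a step adds one vertex and can be carried out in $O(s^2\log n)$ operations. This was used in \cite{anikin} for the PageRank problem. The rate of the method, however, is only $O(1/\e)$.

For strongly convex functions there are linearly convergent variants \cite{gh,lj}, and their rates involve the dimension. Agafonov \cite{agafonov} used the Catalyst scheme \cite{catalyst} to show that some such dependence is unavoidable for methods based on a linear minimization oracle. He then applied Lan's Shrinking Conditional Gradient method \cite{lan} to a sparse quadratic problem on the cube. The resulting cost was comparable to that of the gradient method. For the simplex and the $1$-ball he left open how to handle the intersection of the feasible set with a small ball. The underlying question is whether sparse updates can beat the accelerated gradient method while keeping a linear rate.

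In this paper we show that they can, whenever the solution is sparse. Let $\tau$ be the cost of updating the gradient, so that $\tau=s^2$ above. Let $k$ bound the number of nonzeros of the solution, and let $\kappa$ be the condition number. The precise assumptions are listed in the next section. Two kinds of first-order bounds are known for halving the error. The pairwise method of Garber and Meshi \cite{gm} takes $O(\kappa k)$ sparse steps on the simplex; see \cite{garber26} for a recent study of such methods. Accelerated coordinate methods on the cube take $O(n\sqrt\kappa)$ sparse steps \cite{nesterov12,llx}, and the bound for the accelerated gradient method is no smaller. Our main result, Theorem~\ref{th:main}, gives
\[
\widetilde O\big(n+\sqrt{n\kappa k}\,\big)
\]
sparse steps on the simplex, the $1$-ball and the cube. Measured in passes over the data, the condition number is multiplied by the density $k/n$ of the solution. For $\kappa=n$ and $k=\sqrt n$, both earlier bounds equal $n^{3/2}$, and the new one equals $n^{5/4}$. The method needs to know $L$, $\mu$ and $k$.

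The closest earlier results concern sublinear rates and use randomization. Sidford and Tian \cite{st} combined a proximal outer loop with coordinate descent for $\ell_\infty$ regression. Carmon, Jin, Sidford and Tian \cite{cjst} obtained running times for matrix games in which the inverse accuracy is multiplied by the square root of the number of nonzeros. Their results include least-norm problems on the simplex. Dvurechensky, Gorbunov and Gasnikov \cite{dgg} gained a factor $\sqrt n$ from the $1$-norm in random directional search, where every step is dense. Acceleration of greedy coordinate descent was studied in \cite{lfm}, with guarantees of the same order as for random coordinates. Conditional gradient sliding \cite{lz} and the $O(1/T^3)$ method of \cite{ouyang} reduce the number of full gradient computations, each of which costs a pass over the data. We know of no earlier linear rate with the cost stated above.

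The parts of our method have known sources. The outer loop is the contracting proximal method of Doikov and Nesterov \cite{dn}, a relative of Catalyst. The shrinking sets come from \cite{lan,gh}, the dyadic pairwise steps from \cite{gm}, and the use of heaps from \cite{nesterov14,anikin}. Restarts that exploit a sparse solution appear in \cite{anw}. The new point is the choice of the auxiliary problem. Its condition number in the $1$-norm is $O(n)$, so pairwise steps solve it at nearly the price of one full gradient. In return, the outer loop is $\sqrt n$ times shorter than the accelerated gradient method in the $1$-norm.

When $\kappa k\leqslant n$, pairwise steps alone are cheaper. One might hope to accelerate them to $\widetilde O(k\sqrt\kappa)$ steps, which is the cost when the support of the solution is known. Theorem~\ref{th:lower} rules this out for all randomized algorithms that have to read the matrix. Related lower bounds concern a single coordinate of the solution of a linear system \cite{akp}, or a feasible set given by a sparse projection oracle \cite{garberwpo}. In our bound the feasible set is known and the whole solution is sparse.

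There are three sections after this introduction. The first describes the pairwise method and its cost. The second constructs the accelerated method. The third proves the lower bound and compares the estimates.

\section*{The conditional gradient method with sparse steps}

Let $n\geqslant2$, and let $X$ be one of the sets
\[
S=\Big\{x\geqslant0:\sum_ix_i=1\Big\},\qquad B=\{x:\|x\|_1\leqslant1\},\qquad C=\{x:\|x\|_\infty\leqslant1\}.
\]
Consider the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in X},
\end{equation}
where $f$ is differentiable on $\R^n$ and the following conditions hold.
\begin{itemize}
\item[(A1)] $f$ is convex on $X$, and $\|\nabla f(x)-\nabla f(y)\|_\infty\leqslant L\|x-y\|_1$ for $x,y\in X$.
\item[(A2)] There is a minimizer $x^*$ with at most $k$ nonzero coordinates, $1\leqslant k\leqslant n$. With $f^*=f(x^*)$,
\[
f(x)-f^*\geqslant\frac\mu2\|x-x^*\|_2^2\qquad\text{for all }x\in X .
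\]
We put $\kappa=L/\mu$ and assume $\kappa\geqslant1$, decreasing $\mu$ if necessary.
\item[(A3)] The gradient can be computed in $O(\tau n)$ operations. When one coordinate of $x$ changes, at most $\tau$ components of the gradient change, and they can be listed and recomputed in $O(\tau)$ operations.
\end{itemize}
The inequality in (A2) follows from $\mu$-strong convexity. We do not assume strict complementarity. Arithmetic operations, comparisons, rounding and logarithms have unit cost. The notation $\widetilde O$ hides logarithms of the parameters of the problem.

For a quadratic function with Hessian $Q$ one can take $L=\max_iQ_{ii}$, and $\tau$ is the largest number of nonzeros in a column of $Q$. Dense matrices are allowed, with $\tau=n$. For $\frac12\|Ax-b\|_2^2$ with at most $s$ nonzeros in each row and column, $\tau=s^2$ and $L$ is the largest squared norm of a column.

All auxiliary problems will be posed on sets of the following kind.

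\begin{definition}
A \emph{block} is a set $\{z:0\leqslant z_i\leqslant\bar z_i,\ \sum_iz_i=\rho\}$, where the caps $\bar z_i$ may be infinite. A product $Z\subset\R^m$ of one or two blocks is \emph{$\delta$-integral} if all its finite caps and all its totals $\rho$ are multiples of $\delta$.
\end{definition}

Let $Z$ be $\delta$-integral. Let $h$ be convex on $Z$, with $\|\nabla h(z)-\nabla h(w)\|_\infty\leqslant\Lambda\|z-w\|_1$.

\begin{algorithm}[H]
\caption{Pairwise conditional gradient steps, $\Pair(h,\Lambda,z,\delta)$}\label{alg:pair}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $z\in Z\cap\delta\Z^m$.
\WHILE{some block has indices $i,j$ with $z_i<\bar z_i$, $z_j>0$ and $\partial_jh(z)-\partial_ih(z)>4\Lambda\delta$}
\STATE Take such a pair with the largest difference, and set $z:=z+\delta(e_i-e_j)$.
\ENDWHILE
\STATE Return $z$.
\end{algorithmic}
\end{algorithm}

The iterates stay in $Z\cap\delta\Z^m$. By smoothness, each step decreases $h$ by more than $4\Lambda\delta^2-\frac\Lambda2(2\delta)^2=2\Lambda\delta^2$. Hence
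\begin{equation}\label{eq:steps}
\text{number of steps}\leqslant\frac{h(z^{\mathrm{start}})-\min_Zh}{2\Lambda\delta^2}.
\end{equation}

Let $z$ be the output and let $w\in Z$. Within each block, match the coordinates where $w>z$ with those where $w<z$. This writes $w-z$ as $\sum\gamma_{ij}(e_i-e_j)$, where $\gamma_{ij}\geqslant0$ and $\sum\gamma_{ij}=\frac12\|w-z\|_1$. Every pair in the sum has $z_i<\bar z_i$ and $z_j>0$. The stopping rule therefore gives
\begin{equation}\label{eq:stat}
\ip{\nabla h(z)}{z-w}\leqslant2\Lambda\delta\|z-w\|_1\qquad\text{for all }w\in Z .
\end{equation}

To find the best pair, we keep two heaps for each block. One stores $\partial_jh$ for the indices with $z_j>0$, and the other stores $\partial_ih$ for the indices with $z_i<\bar z_i$. In all our applications a step changes $O(\tau)$ components of $\nabla h$. It then costs $O(\tau\log n)$ operations.

We first apply Algorithm~\ref{alg:pair} directly to \eqref{eq:problem}. For $X=S$, put $Z=S$ and $\pi(z)=z$. For $X=B$, let $Z$ be the unit simplex of triples $z=(p,q,\zeta)\in\R^n\times\R^n\times\R$, and put $\pi(z)=p-q$. We call $\zeta$ the slack coordinate. A point $x\in B$ is the image of
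\[
\iota(x)=(x_+,\,x_-,\,1-\|x\|_1).
\]
Let $\sigma(z)$ be the sum of the non-slack coordinates of $z$, and put
\[
h_\delta(z)=f(\pi(z))+8L\delta\,\sigma(z).
\]
The second term is constant on $S$. On $B$ it is a decreasing $1$-norm penalty, as in homotopy methods \cite{xz}.

Start at a vertex of $Z$ that minimizes the linearization of $h_1$ at $e_1$. At this vertex $h_1$ exceeds its minimum by at most $2L$. For $\delta=1,\frac12,\frac14,\ldots$, set $z:=\Pair(h_\delta,L,z,\delta)$. The first call makes no steps, since a step would decrease $h_1$ by more than $2L$.

Let $z^*=x^*$ for $X=S$, and $z^*=\iota(x^*)$ for $X=B$. For $z\in Z$ define
\[
\Delta(z)=f(\pi(z))-f^*,\qquad d^+(z)=\sum_i(z_i-z_i^*)_+,\qquad d^-(z)=\sum_i(z_i^*-z_i)_+,
\]
where the sums run over the non-slack coordinates. Then $\|z-z^*\|_1\leqslant2(d^++d^-)$ and $\sigma(z)-\sigma(z^*)=d^+-d^-$.

Only the support of $x^*$ contributes to $d^-$. Each contribution is at most the corresponding component of $|\pi(z)-x^*|$; on $B$ this holds because $p\geqslant\pi(z)$ and $q\geqslant-\pi(z)$. Thus (A2) gives
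\begin{equation}\label{eq:deficit}
d^-(z)\leqslant\sqrt{2k\Delta(z)/\mu}\qquad\text{for all }z\in Z .
\end{equation}

Let $z$ be the output for the step size $\delta$. Convexity and \eqref{eq:stat} imply
\[
\Delta+8L\delta(d^+-d^-)=h_\delta(z)-h_\delta(z^*)\leqslant4L\delta(d^++d^-).
\]
So $\Delta+4L\delta d^+\leqslant12L\delta\sqrt{2k\Delta/\mu}$. This first gives $\Delta\leqslant288\kappa kL\delta^2$, and then
\begin{equation}\label{eq:phase}
\Delta(z)+4L\delta\,d^+(z)\leqslant288\,\kappa kL\delta^2 .
\end{equation}
The left side of \eqref{eq:phase} is at least $h_{\delta/2}(z)-h_{\delta/2}(z^*)$. Moreover, for any $w\in Z$, inequality \eqref{eq:deficit} gives
\[
h_{\delta/2}(z^*)-h_{\delta/2}(w)\leqslant4L\delta\sqrt{2k\Delta(w)/\mu}-\Delta(w)\leqslant8\kappa kL\delta^2 .
\]
By \eqref{eq:steps}, the next call makes at most $296\kappa kL\delta^2/(L\delta^2/2)=592\kappa k$ steps.

A change of $\delta$ shifts all non-slack components of $\nabla h_\delta$ by the same number. If the slack coordinate is stored separately, the heaps need to be built only once. We obtain the following statement. On the simplex its step count is that of \cite{gm}.

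\begin{theorem}\label{th:local}
Let $X=S$ or $X=B$, and let (A1)--(A3) hold. Given $L$ and $\nabla f(e_1)$, the method above reaches $f(x)-f^*\leqslant\e$ within
\[
O\Big(n+\tau\kappa k\,\log n\,\log\Big(2+\frac{\kappa kL}{\e}\Big)\Big)
\]
operations. Its steps do not use $\mu$ or $k$.
\end{theorem}

\section*{Dimension in the accelerated conditional gradient method}

Now let $X$ be any of the three sets. Let $N$ be the least power of two with $N\geqslant8n$, and put $\ell=\ln(1+N)$. For $S$ and $B$ put $R_0=1$. For $C$ let $R_0$ be the least power of two with $R_0\geqslant k$.

One stage of the method has a radius $R=2^{-j}R_0$ and a center $c\in X\cap\delta_0\Z^n$, where
\[
\delta_0=R/N .
\]
Note that $\delta_0\leqslant1$ is a power of two, so $1$ is a multiple of $\delta_0$.

\paragraph{The local set.}
We replace the intersection of $X$ and a ball by a slightly larger set with a simple description. It is the image $Y=\pi(Z)$ of a product of blocks $Z$ under an affine map $\pi$.

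\begin{itemize}
\item For $X=C$, take one block of triples $z=(u,v,\zeta)\geqslant0$ with total $R$ and caps $u_i\leqslant1-c_i$, $v_i\leqslant1+c_i$. Put $\pi(z)=c+u-v$. Then $Y\subset C$. A point $x\in C$ with $\|x-c\|_1\leqslant R$ is obtained from $u=(x-c)_+$ and $v=(c-x)_+$.

\item For $X=S$, take two blocks,
\[
u\geqslant0,\quad\sum_iu_i=R;\qquad\qquad0\leqslant v\leqslant c,\quad\sum_iv_i=R,
\]
and put $\pi(u,v)=c+u-v$. Then $Y\subset S$. Let $x\in S$ and $\|x-c\|_1=2\rho\leqslant2R$. The vectors $(x-c)_+$ and $(c-x)_+$ both have sum $\rho$. Since $R\leqslant1$, there is a vector $w$ with $0\leqslant w\leqslant c-(c-x)_+$ and sum $R-\rho$. Adding $w$ to both vectors shows that $x\in Y$. In particular, $Y=S$ for $R=1$.

\item For $X=B$, apply the previous construction to the simplex in $\R^{2n+1}$ with center $\iota(c)$, and compose it with $(p,q,\zeta)\mapsto p-q$. Since $\|\iota(x)-\iota(c)\|_1\leqslant2\|x-c\|_1$, the image contains every $x\in B$ with $\|x-c\|_1\leqslant R$.
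\end{itemize}

In all three cases $Z\subset\R^m$ is $\delta_0$-integral, $m\leqslant4n+2\leqslant N$, and
\begin{equation}\label{eq:local}
\{x\in X:\|x-c\|_1\leqslant R\}\subset Y\subset X .
\end{equation}
Points $z,w\in Z$ satisfy
\begin{equation}\label{eq:sizes}
0\leqslant z_i\leqslant R,\qquad\sum_iz_i\leqslant2R,\qquad\|z-w\|_1\leqslant4R,\qquad\|\pi(z)-c\|_1\leqslant2R .
\end{equation}
Each column of the linear part of $\pi$ is zero or $\pm e_i$, and each row has at most four nonzeros.

Put $f_Y=\min_Yf$. Let $z^0$ be a vertex of $Z$ that minimizes $\ip{\nabla f(c)}{\pi(z)}$. It is found by sorting the coefficients and filling each block greedily, so $z^0\in\delta_0\Z^m$. By convexity, the linearization of $f$ at $c$ is at most $f_Y$ at the point $\pi(z^0)$. Smoothness and \eqref{eq:sizes} then give
\begin{equation}\label{eq:start}
f(\pi(z^0))-f_Y\leqslant2LR^2 .
\end{equation}

\paragraph{The prox-function.}
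We use a shifted entropy and its Bregman divergence:
\[
\Phi(z)=\sum_{i=1}^m\Big[(z_i+\delta_0)\ln\Big(1+\frac{z_i}{\delta_0}\Big)-z_i\Big],\qquad
V(w,z)=\Phi(w)-\Phi(z)-\ip{\nabla\Phi(z)}{w-z}.
\]
On $Z$ we have $\partial_i\Phi(z)=\ln(1+z_i/\delta_0)\in[0,\ell]$. Hence
\begin{equation}\label{eq:range}
0\leqslant V(w,z)\leqslant\ip{\nabla\Phi(w)-\nabla\Phi(z)}{w-z}\leqslant4R\ell .
\end{equation}
The Hessian of $\Phi$ is diagonal, with entries $1/(z_i+\delta_0)$. So $\nabla\Phi$ is $(1/\delta_0)$-Lipschitz from the $1$-norm to the $\infty$-norm. Also $\sum_i(z_i+\delta_0)\leqslant3R$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:strong}
\sum_i\frac{\xi_i^2}{z_i+\delta_0}\geqslant\frac{\|\xi\|_1^2}{3R}\qquad\text{for all }\xi\in\R^m .
\end{equation}
Thus $\Phi$ has condition number at most $3N$ in the $1$-norm. This is the purpose of the shift.

\paragraph{One stage.}
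Put
\[
\alpha_t=\frac{t}{L\delta_0},\qquad\Gamma_t=\alpha_1+\dots+\alpha_t=\frac{t(t+1)}{2L\delta_0},\qquad\Gamma_0=0,\qquad\Lambda=\frac3{\delta_0}.
\]
Given the previous iterates $x^{t-1}\in Y$ and $z^{t-1}\in Z$, define
\[
y_t(z)=\frac{\Gamma_{t-1}x^{t-1}+\alpha_t\pi(z)}{\Gamma_t},\qquad
F_t(z)=\Gamma_tf(y_t(z)),\qquad
h_{t,\lambda}(z)=\lambda F_t(z)+V(z,z^{t-1}).
\]
The gradient of $F_t$ has Lipschitz constant at most $L\alpha_t^2/\Gamma_t\leqslant2/\delta_0$. For $0<\lambda\leqslant1$, the gradient of $h_{t,\lambda}$ is therefore $\Lambda$-Lipschitz. By \eqref{eq:strong}, $h_{t,\lambda}$ is strongly convex in the $1$-norm with constant $1/(3R)$.

The caps of $Z$ lie only on the grid $\delta_0\Z$, so we cannot begin with steps longer than $\delta_0$. Instead we begin with a small weight $\lambda$ and double it. After that we refine the step.

\begin{algorithm}[H]
\caption{One stage of the accelerated method, $\Stage(c,R,T)$}\label{alg:stage}
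\begin{algorithmic}[1]
\STATE \textbf{Given:} $c$, $R$ and $T\geqslant1$. Construct $Z$, $\pi$, $z^0$. Put $x^0=\pi(z^0)$ and $J=\lceil\log_2(24TN)\rceil$.
\FOR{$t=1,\ldots,T$}
\STATE Set $z:=z^0$.
\STATE For $\lambda=2^{-J},2^{-J+1},\ldots,1$, set $z:=\Pair(h_{t,\lambda},\Lambda,z,\delta_0)$.
\STATE For $\delta=\delta_0/2,\delta_0/4,\ldots,2^{-J}\delta_0$, set $z:=\Pair(h_{t,1},\Lambda,z,\delta)$.
\STATE Put $z^t=z$ and $x^t=y_t(z^t)$.
\ENDFOR
\STATE Return $x^T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Accuracy of a stage.}
Choose $w\in Z$ with $f(\pi(w))=f_Y$. The last call at iteration $t$ uses $\delta=2^{-J}\delta_0$. By \eqref{eq:stat} and \eqref{eq:sizes},
\[
\ip{\nabla h_{t,1}(z^t)}{z^t-w}\leqslant24R\,2^{-J}\leqslant R/T .
\]
The left side is the sum of the two terms
\begin{gather*}
\ip{\nabla F_t(z^t)}{z^t-w}=\alpha_t\ip{\nabla f(x^t)}{\pi(z^t)-\pi(w)},\\
\ip{\nabla\Phi(z^t)-\nabla\Phi(z^{t-1})}{z^t-w}=V(w,z^t)+V(z^t,z^{t-1})-V(w,z^{t-1}).
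\end{gather*}
Consequently,
\[
\alpha_t\ip{\nabla f(x^t)}{\pi(z^t)-\pi(w)}\leqslant V(w,z^{t-1})-V(w,z^t)+R/T .
\]
On the other hand, convexity of $f$ and the definition of $x^t$ give
\begin{align*}
\Gamma_tf(x^t)-\Gamma_{t-1}f(x^{t-1})-\alpha_tf_Y
&\leqslant\ip{\nabla f(x^t)}{\Gamma_tx^t-\Gamma_{t-1}x^{t-1}-\alpha_t\pi(w)}\\
&=\alpha_t\ip{\nabla f(x^t)}{\pi(z^t)-\pi(w)}.
\end{align*}
Sum over the iterations and apply \eqref{eq:range}. For every $t\leqslant T$ we get
\begin{equation}\label{eq:potential}
\Gamma_t\big(f(x^t)-f_Y\big)\leqslant4R\ell+R\leqslant5R\ell .
\end{equation}
Since $\Gamma_T\geqslant NT^2/(2LR)$, it follows that
\begin{equation}\label{eq:rate}
f(x^T)-f_Y\leqslant\frac{10\,LR^2\ell}{N\,T^2}.
\end{equation}
Note the factor $N$ in the denominator, which is absent from the usual accelerated rate.

\paragraph{Cost of a stage.}
Let $z$ be the output of a call with function $h=h_{t,\lambda}$ and step $\delta$. Strong convexity and \eqref{eq:stat} give
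\begin{equation}\label{eq:gap}
h(z)-\min_Zh\leqslant\max_{\rho\geqslant0}\Big(2\Lambda\delta\rho-\frac{\rho^2}{6R}\Big)=6\Lambda^2\delta^2R .
\end{equation}
For $\delta=\delta_0$ the right side equals $54R$. We bound the number of steps in each of the three kinds of calls.

Consider the first call in line 4. Since $y_t(z)\in Y$, we have $\min_ZF_t\geqslant\Gamma_tf_Y$. Convexity, \eqref{eq:potential} and \eqref{eq:start} give
\[
F_t(z^0)-\Gamma_tf_Y\leqslant5R\ell+2LR^2\alpha_t\leqslant5R\ell+2TNR\leqslant7TNR .
\]
The weight is $\lambda=2^{-J}\leqslant1/(24TN)$. Together with \eqref{eq:range}, this shows that $h_{t,\lambda}(z^0)$ exceeds the minimum by at most $R+4R\ell$.

For the other calls in line 4, use the identity
\[
h_{t,2\lambda}=2h_{t,\lambda}-V(\cdot,z^{t-1}).
\]
By \eqref{eq:gap} and \eqref{eq:range}, the starting value exceeds the minimum by at most $108R+4R\ell$. Every step in line 4 gains more than $2\Lambda\delta_0^2=6R/N$. So each call in line 4, including the first, makes at most $(18+\ell)N$ steps.

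In line 5, a call with step $\delta/2$ follows a call with the same function and step $\delta$. By \eqref{eq:steps} and \eqref{eq:gap}, it makes at most
\[
\frac{6\Lambda^2\delta^2R}{\Lambda\delta^2/2}=36N
\]
steps.

A step changes at most two coordinates of $y_t(z)$ and two components of $\nabla\Phi$. By (A3) and the form of $\pi$, it changes $O(\tau)$ components of $\nabla h_{t,\lambda}$ and costs $O(\tau\log n)$ operations. Computing the gradient and building the heaps at the start of a call costs $O(\tau n)$. There are $T(2J+1)$ calls. Hence a stage costs
\begin{equation}\label{eq:cost}
O\big(\tau\,Tn\,\log^2n\,\log(Tn)\big)
\end{equation}
operations. Neither \eqref{eq:rate} nor \eqref{eq:cost} uses (A2).

\paragraph{Restarts.}
It remains to shrink the radius. This is the only place where the sparsity of $x^*$ is needed.

\begin{algorithm}[H]
\caption{Accelerated Shrinking Conditional Gradient with sparse steps}\label{alg:main}
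\begin{algorithmic}[1]
\STATE \textbf{Given:} $L,\mu,k,\e$. Put $T=\lceil102\sqrt{\kappa k\ell/N}\,\rceil$ and $R=R_0$.
\STATE Put $c=e_1$ if $X=S$, and $c=0$ otherwise.
\LOOP
\STATE Compute $x=\Stage(c,R,T)$. If $\mu R^2/(1024k)\leqslant\e$, return $x$.
\STATE Obtain $\hat x$ by keeping $k$ coordinates of $x$ of largest modulus and setting the others to zero.
\STATE Obtain $c$ by rounding each coordinate of $\hat x$ towards zero to a multiple of $R/(2N)$.
\STATE If $X=S$, add $1-\sum_ic_i$ to $c_1$.
\STATE Set $R:=R/2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We show by induction that $x^*\in Y$ at every stage. At the first stage $Y=S$ in the case of the simplex. In the other two cases $\|x^*\|_1\leqslant R_0$, and \eqref{eq:local} applies.

Suppose that $x^*\in Y$, so that $f_Y=f^*$. By \eqref{eq:rate} and the choice of $T$,
\begin{equation}\label{eq:stageacc}
f(x)-f^*\leqslant\frac{\mu R^2}{1024k}.
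\end{equation}
Then (A2) gives $\|x-x^*\|_2\leqslant R/\sqrt{512k}$.

The vector $\hat x$ is a nearest point to $x$ among vectors with at most $k$ nonzeros. Therefore $\|\hat x-x^*\|_2\leqslant2\|x-x^*\|_2$. The difference $\hat x-x^*$ has at most $2k$ nonzeros, so
\[
\|\hat x-x^*\|_1\leqslant\sqrt{2k}\cdot\frac{2R}{\sqrt{512k}}=\frac R8 .
\]
Rounding adds at most $kR/(2N)\leqslant R/16$. On the simplex, the mass added in line 7 is nonnegative and at most $3R/16$, because $\sum_ix_i^*=1$.

Thus the new center lies in $X$, lies on the grid of the next stage, and satisfies $\|c-x^*\|_1\leqslant3R/8<R/2$. By \eqref{eq:local}, the next local set contains $x^*$. This completes the induction, and \eqref{eq:stageacc} holds at every stage.

Since $R_0\leqslant2k$, the number of stages is $O(\log(2+\mu k/\e))$. Finally,
\[
Tn=O\big((n+\sqrt{n\kappa k}\,)\sqrt{\log n}\,\big),\qquad\log(Tn)=O(\log(n\kappa)).
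\]
Substituting these into \eqref{eq:cost} proves the main result.

\begin{theorem}\label{th:main}
Let $X$ be the simplex, the $1$-ball or the cube, and let (A1)--(A3) hold. Given $L$, $\mu$ and $k$, the deterministic Algorithm~\ref{alg:main} returns $x\in X$ with $f(x)-f^*\leqslant\e$ in
\[
O\Big(\tau\big(n+\sqrt{n\kappa k}\,\big)\,\log^4(n\kappa)\,\log\Big(2+\frac{\mu k}{\e}\Big)\Big)
\]
operations.
\end{theorem}

On $S$ and $B$, the first stage has $Y=X$, so it can be used without (A2). By \eqref{eq:rate} and \eqref{eq:cost}, it reaches accuracy $\e$ in $\widetilde O(\tau(n+\sqrt{nL/\e}\,))$ operations. In the PageRank problem $A=P^T-I$ for a stochastic matrix $P$, and $L\leqslant2$. We then find $x\in S$ with $\|Ax\|_2\leqslant\eta$ in $\widetilde O(s^2(n+\sqrt n/\eta))$ operations. This is a deterministic counterpart of the randomized bounds of \cite{cjst}. The Frank--Wolfe bound of \cite{anikin} has the term $s^2/\eta^2$ instead.

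\section*{A lower bound for the quadratic optimization problem with a sparse matrix}

Theorem~\ref{th:local} has the factor $\kappa k$, whereas an accelerated method restricted to the support of $x^*$ would have $k\sqrt\kappa$. We show that the difference is the cost of finding the support.

Consider $f(x)=\frac12\|Ax-b\|_2^2$. The algorithm knows $b$, $A^Tb$, $L$, $\mu$ and $k$. It may read any row or column of $A$, adaptively and at random, and all other computation is free. Assume that
\begin{equation}\label{eq:params}
\kappa\geqslant2^{14},\qquad\log_2\kappa\leqslant k\leqslant n/32 .
\end{equation}
Let $D$ be the largest integer with
\[
(D+1)2^{D+2}\leqslant\kappa,\qquad2^D\lfloor k/D\rfloor\leqslant n .
\]
The value $D=8$ satisfies both inequalities, so $8\leqslant D\leqslant\log_2\kappa-2$. Put
\[
r=\lfloor k/D\rfloor,\qquad M=2^{D-1},\qquad\beta=\frac1{rD}.
\]
One of the two inequalities fails for $D+1$. If the second fails, then $r2^D>n/2$. If the first fails, then $2^D>\kappa/(8\log_2\kappa)$, while $r\geqslant k/(2\log_2\kappa)$. In either case
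\begin{equation}\label{eq:leaves}
rM\geqslant\frac1{32}\min\Big\{n,\frac{\kappa k}{\log_2^2\kappa}\Big\}.
\end{equation}

\paragraph{The matrix.}
Take $r$ disjoint complete binary trees with $D$ levels, each with $M$ leaves. Assign a coordinate of $x$ to each vertex. In each tree choose one leaf, called the exit, uniformly and independently. The components of $Ax-b$ are
\[
\begin{array}{ll}
x_v-x_{v'}-x_{v''}&\text{for an internal vertex $v$ with children $v',v''$},\\[2pt]
\theta_vx_v&\text{for a leaf $v$, where $\theta_v=0$ at the exit and $\theta_v=1$ otherwise},\\[2pt]
2^{-D/2}(x_o-\beta)&\text{for a root $o$},\\[2pt]
x_i&\text{for a coordinate $i$ not assigned to a vertex}.
\end{array}
\]
Each row has at most three nonzeros. Each column has at most two, and its squared norm is at most $2$. So we can take $L=2$. The vectors $b$ and $A^Tb$ do not depend on the exits.

Let $x^*$ equal $\beta$ on the path from each root to its exit, and zero elsewhere. Then $Ax^*=b$, and $x^*$ has $rD\leqslant k$ nonzeros. Also $x^*\in S\subset B\subset C$. Hence $x^*$ is a minimizer on all three sets.

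\paragraph{Strong convexity.}
It suffices to consider one tree. For a vector $\xi$, let $\rho_v$ be the component of $A\xi$ in the row of the first or second kind that belongs to $v$. Let $\rho_*=2^{-D/2}\xi_o$ be the component in the additional root row. Write $\mathcal T(v)$ for the subtree rooted at $v$.

If $\mathcal T(v)$ does not contain the exit, the rows telescope to $\xi_v=\sum_{u\in\mathcal T(v)}\rho_u$. The subtrees at depth $j$ are disjoint and have fewer than $2^{D-j}$ vertices each. By the Cauchy--Schwarz inequality, these vertices $v$ together contribute at most
\[
\sum_{j\geqslant0}2^{D-j}\|A\xi\|_2^2=2^{D+1}\|A\xi\|_2^2
\]
to $\|\xi\|_2^2$.

If $v$ is one of the $D$ vertices on the path to the exit, then
\[
\xi_v=2^{D/2}\rho_*-\sum_{u\notin\mathcal T(v)}\rho_u ,
\]
where $u$ runs over the vertices of the tree. So $\xi_v^2\leqslant2^{D+1}\|A\xi\|_2^2$. Altogether,
\[
\|\xi\|_2^2\leqslant(D+1)2^{D+1}\|A\xi\|_2^2\leqslant\frac\kappa2\|A\xi\|_2^2 .
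\]
Thus $f$ is strongly convex with $\mu=2/\kappa$.

\paragraph{The number of reads.}
Fix the random choices of the algorithm, and suppose that it makes at most $rM/128$ reads. Give it for free all entries of $A$ except the numbers $\theta_v$. A read then reveals at most one $\theta_v$.

After the algorithm returns $x$, make one more read in each tree, at a leaf with the largest value of $x_v$. Since $M\geqslant128$, there are now at most $rM/64$ reads in total. Call a tree solved if its exit has been read.

Fix one tree and condition on the exits of the others. Until its exit is found, its leaves are read in a fixed order. So the exit is among the first $M/8$ distinct leaves read with probability at most $1/8$. Moreover, at most $r/8$ trees receive more than $M/8$ reads. The expected number of solved trees is therefore at most $r/4$. By Markov's inequality, with probability at least $1/2$ there are at least $r/2$ unsolved trees.

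In an unsolved tree with exit $u$, there is another leaf $v$ with $x_v\geqslant x_u$. Then $x_v^2+(x_u-\beta)^2\geqslant\beta^2/2$. On the event above,
\[
f(x)-f^*\geqslant\frac\mu2\cdot\frac r2\cdot\frac{\beta^2}2=\frac{\mu}{8rD^2}>\frac{\mu}{8k\log_2\kappa}.
\]
Average over the random choices of the algorithm, and then fix a worst choice of the exits. With \eqref{eq:leaves}, this gives the following theorem.

\begin{theorem}\label{th:lower}
Let $n$, $k$ and $\kappa$ satisfy \eqref{eq:params}, and let $X$ be the simplex, the $1$-ball or the cube. Consider a randomized algorithm that always reads at most
\[
2^{-12}\min\Big\{n,\frac{\kappa k}{\log_2^2\kappa}\Big\}
\]
rows or columns of $A$. There is a function $f(x)=\frac12\|Ax-b\|_2^2$, with at most three nonzeros in each row and column of $A$, such that
\begin{itemize}
\item $f$ satisfies (A1) and (A2) with $L=2$ and $\mu=2/\kappa$, and is $\mu$-strongly convex;
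\item with probability at least $1/2$, the output $x$ has $f(x)-f^*>\mu/(8k\log_2\kappa)$.
\end{itemize}
\end{theorem}

We now compare the three estimates. At the accuracy of Theorem~\ref{th:lower}, the method of Theorem~\ref{th:local} reads $O(\kappa k\log(\kappa k))$ rows and columns of such a matrix, and $O(n)$ reads always suffice. So on the simplex and the $1$-ball, in the range \eqref{eq:params}, the number of reads is $\min\{n,\kappa k\}$ up to logarithmic factors. In particular, no algorithm has a cost of the form $k^{O(1)}\kappa^{1-\gamma}\log(1/\e)$ with $\gamma>0$ in every dimension, unless it has processed the matrix in advance. Our Hessian has positive off-diagonal entries, so the theorem does not apply to the $M$-matrices of the local PageRank problem in \cite{fy}.

On the simplex and the $1$-ball, the better of Theorems~\ref{th:local} and~\ref{th:main} halves the error in
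\[
\widetilde O\big(\tau\min\{\kappa k,\ \sqrt{n\kappa k}\,\}\big)
\]
operations, after the first gradient has been processed. The two expressions meet at $\kappa k=n$. Below this point there is not enough time to read the whole matrix, and acceleration is impossible. Above it, Algorithm~\ref{alg:main} accelerates. For dense solutions, $k=n$, its bound reduces to $\widetilde O(\tau n\sqrt\kappa)$. This agrees with the absence of a gain on the cube observed in \cite{agafonov}.

We have not proved that $\sqrt{n\kappa k}$ is optimal when $\kappa k$ is much larger than $n$. In that range Theorem~\ref{th:lower} gives only $\Omega(n)$, and an argument that counts reads cannot give more. It remains open whether $\widetilde O(\tau(n+k\sqrt\kappa))$ operations suffice.

\end{document}
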